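\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\hw}{\widehat{W}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bas}{\mathbf{e}}
\newcommand{\Oavg}{\Omega_{\rm avg}}

\title{Graph Resistance and Pairwise Comparisons:\\ A Short Proof by Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of item qualities in the Bradley--Terry--Luce model when each edge of a fixed graph carries $k$ comparisons. Hendrickx, Olshevsky and Saligrama (2019) bounded the squared relative error of log-least-squares by a multiple of the graph resistance divided by $k$. We give a short, elementary proof of their theorem. It rests on one moment inequality for the ratio of wins to losses on an edge, obtained by shifting the index in a binomial sum. Multiplying this inequality over the edges produces the resistance, with no linearization and no remainder to control. The argument has explicit constants and saves one power of the skewness of the qualities in the leading term.
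\end{abstract}

\section{Introduction}

This paper is about estimating the qualities of items from noisy comparisons between some of the pairs. Two items that never meet can only be compared through intermediaries. Long chains of intermediaries accumulate noise and parallel chains average it out, much as resistors combine in a circuit. Hendrickx, Olshevsky and Saligrama \cite{HOS19} made this precise for a least-squares estimator.

Our goal is a simpler proof of their main theorem. \emph{The estimated ratio of two qualities is a product of powers of independent random variables, so its moments can be bounded one edge at a time.} Following this observation takes two lemmas.

\subsection{Formal problem statement}

Let $G=(V,E)$ be a connected simple graph on $n\ge2$ nodes. Node $i$ has an unknown weight $w_i>0$, and the skewness $\max_{i,j}w_i/w_j$ is at most $b$. The endpoints of each edge $(i,j)$ are compared $k$ times. All comparisons are independent, and $i$ beats $j$ with probability
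\[
p_{ij}=\frac{w_i}{w_i+w_j}.
\]
Let $X_{ij}=k-X_{ji}$ count the wins of $i$ over $j$. The observed odds $R_{ij}=X_{ij}/X_{ji}$ estimate the true odds $\rho_{ij}=w_i/w_j$.

Orient the edges arbitrarily. Let $B$ be the incidence matrix, whose column for the edge $(i,j)$ is the difference of basis vectors $\bas_i-\bas_j$, and let $L=BB^T$ be the Laplacian. The estimator of \cite{HOS19} fits $\log\hw_i-\log\hw_j$ to $\log R_{ij}$ by least squares:
\begin{equation}\label{eq:LS}
\log\hw=L^\dag B\log R .
\end{equation}
It is defined when all the counts $X_{ij}$ are positive. Only the direction of $w$ is identifiable, so the error is measured by
\begin{equation}\label{eq:sine}
|\sin(\hw,w)|=\min_{\beta\in\mathbb{R}}\frac{\|\beta\hw-w\|_2}{\|w\|_2}.
\end{equation}

\subsection{Literature review}

The model is that of Bradley and Terry \cite{BT52} and Luce \cite{Luce59}. Least squares on logarithms of ratios appears in \cite{CW85,JLYY11}. Error bounds on general graphs were given in terms of Laplacian eigenvalues in \cite{NOS17,Shah16}.

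The closest work to ours is \cite{HOS19}, which contains the theorem we prove and a companion lower bound. The same authors later determined the minimax rate for large $k$ up to a constant, using least squares with data-dependent weights \cite{HOS20}. Mean-square and entrywise errors of least-squares ranking are also studied in \cite{CNTL20}.

Other recent work concerns different estimators. Chen \cite{Chen23} and Han, Luo and Xu \cite{HLX26} bound the pairwise errors of maximum likelihood by a resistance term, which carries a logarithm of $n$, plus a remainder. Yang and Ma \cite{YM26} give entrywise bounds for maximum likelihood and Rank Centrality, and \cite{FHLX26} surveys the area. For the theorem below, the only earlier argument we know is the one in \cite{HOS19}.

\subsection{Our approach}

Let $u$ be the unit electrical current from $i$ to $j$. We will see that Eq.~(\ref{eq:LS}) amounts to the exact formula
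\begin{equation}\label{eq:product}
T_{ij}:=\frac{\hw_i/\hw_j}{w_i/w_j}=\prod_{a\in E}\Big(\frac{R_a}{\rho_a}\Big)^{u_a}.
\end{equation}
Outside a rare event, the moment of order $\lambda$ of $R_a/\rho_a$ is at most $\exp(\eps(\lambda^2+\lambda))$, where $\eps=8b/k$. In the product the exponents add, and the squares of the currents sum to the resistance. Minkowski's inequality then carries the bound from $T_{ij}$ to the sine.

Three ingredients come from \cite{HOS19}: the use of the current $u$, the bound on $\|u\|_1$ through its support, and the normalization of $\hw$ at a well-chosen node. We prove what we need of each. The index shift in Lemma~\ref{lem:edge} is the classical device by which $X/(k-X+1)$ is seen to be nearly unbiased for the odds of a binomial variable $X$; see \cite{CS72,Jewell86} for calculations of this kind.

\subsection{Our contribution}

Put a unit resistor on each edge, and write
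\[
\Omega_{ij}=(\bas_i-\bas_j)^TL^\dag(\bas_i-\bas_j),\qquad
\Omega_{\max}=\max_{i,j}\Omega_{ij},\qquad
\Oavg=\frac1{n^2}\sum_{i,j}\Omega_{ij}
\]
for the effective resistances, their maximum and their average. (Averaging over distinct pairs instead changes $\Oavg$ by a factor of at most $2$.) Let $E_{ij}$ be the set of edges used by simple paths from $i$ to $j$, and let $E_{\max}=\max_{i,j}|E_{ij}|$.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,e^{-1})$, $t=1+\log(1/\delta)$ and $C_{n,\delta}\ge\log(n/\delta)$. Suppose that
\begin{equation}\label{eq:hyp}
k\ge32\,E_{\max}C_{n,\delta}^2\qquad\text{and}\qquad k\ge32\,b^2\,\Omega_{\max}\,t .
\end{equation}
Then, with probability at least $1-\delta$, the estimator $\hw$ is defined and
\begin{equation}\label{eq:main}
\sin^2(\hw,w)\le16e^6\,\frac{\min(b\,\Omega_{\max},\,b^3\Oavg)}{k}\Big(t+\frac{8bE_{\max}}{k}\Big).
\end{equation}
\end{theorem}

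Since $b\ge1$ and $C_{n,\delta}\ge1$, the right-hand side of Eq.~(\ref{eq:main}) is
\[
O\left(\frac{\min(b^2\Omega_{\max},\,b^4\Oavg)}{k}\Big(1+\log\frac1\delta+\frac{E_{\max}C_{n,\delta}^2}{k}\Big)\right).
\]
This is Theorem~1 of \cite{HOS19}, for the same estimator and under the same hypotheses, with the absolute constants there taken to be $c_1=1$ and $c_2=c_3=32$.\footnote{The second hypothesis is printed in \cite{HOS19} with no subscript on $\Omega$. It is used there for every $\Omega_{ij}$ (see Assumption~1 and the proof of Lemma~6), so it refers to $\Omega_{\max}$.}

The companion lower bound of \cite{HOS19} plays no part in this proof. For completeness we state it here and prove it in the Supplementary Information.

\begin{theorem}\label{thm:lower}
If $k\ge n\Oavg$, then for every estimator $\hw$ there is a weight vector $w$ of skewness at most $e^2$ such that
\[
\Ex\,|\sin(\hw,w)|\ge\frac1{6e^4}\sqrt{\frac{\Oavg}{k}} .
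\]
\end{theorem}

\subsection{Comparison to previous work}

The proof in \cite{HOS19} expands $\log R$ around $\log\rho$, bounds the linear part and the remainder by different methods, and combines the two. It then shows that all the logarithmic errors are at most $1$, so that they can be exponentiated. Table~\ref{tab:comp} shows what becomes of these steps. Apart from the inequalities of Jensen, Cauchy--Schwarz, Minkowski, Bernoulli and Markov, we use only the Chernoff bound
\begin{equation}\label{eq:chernoff}
\Pb(X\le\mu/2)\le e^{-\mu/8}\qquad\text{for $X$ binomial with mean $\mu$}.
\end{equation}

\begin{table}[ht]
\centering\small
\caption{The two proofs of the upper bound.}\label{tab:comp}
\medskip
\begin{tabular}{lll}
\toprule
 & Proof in \cite{HOS19} & This paper\\
\midrule
Noise on an edge & second-order Taylor expansion & index shift\\
Linear part & tail bound for quadratic forms \cite{HKZ12} & one product over the edges\\
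Remainder & sup-norm bound at scale $bC_{n,\delta}/k$ & no separate step\\
Exponentiation & control of all pairs at once & Bernoulli's inequality\\
Intermediate results & seven lemmas and a corollary & two lemmas\\
Leading factor & $\min(b^2\Omega_{\max},b^4\Oavg)$ & $\min(b\,\Omega_{\max},b^3\Oavg)$\\
\bottomrule
\end{tabular}
\end{table}

Working with moments also closes a gap. Lemma~5 of \cite{HOS19} asserts a bound with the factor $1+\log(1/\delta)$ for all pairs simultaneously, but its proof treats a single pair. The simultaneous bound fails for large $n$: on a star with equal weights the leaves have independent errors, and for large $k$ the largest squared difference between them is of order $(\log n)/k$. A union bound repairs the lemma, but puts $\log(n/\delta)$ into the theorem. We average moments over the pairs before passing to a probability, and so obtain the theorem as it was stated.

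\subsection{Notation}

Throughout, $\eps=8b/k$. For an edge $a=(i,j)$, let $\A_a$ be the event that both endpoints win at least half as often as expected:
\[
\A_a=\{X_{ij}\ge kp_{ij}/2\ \text{ and }\ X_{ji}\ge kp_{ji}/2\},\qquad \A=\bigcap_{a\in E}\A_a .
\]
The estimator is defined on $\A$. An expression multiplied by the indicator of an event is taken to be zero off that event. For a random variable $Z$ we write $\|Z\|_{L^m}=(\Ex|Z|^m)^{1/m}$.

\section{Proof of the algorithm performance (Theorem \ref{thm:main})}

We begin with a single edge. To bound the $m$th moment of the observed odds, we first transfer $m$ wins to the opponent.

\begin{lemma}\label{lem:edge}
For every edge $a$, in either orientation, and every $\lambda>0$,
\[
\Ex\big[(R_a/\rho_a)^\lambda\,\ind_{\A_a}\big]\le\exp\big(\eps(\lambda^2+\lambda)\big).
\]
\end{lemma}

\begin{proof}
Let $a=(i,j)$, and write $X,Y,p,q,\rho$ for $X_{ij},X_{ji},p_{ij},p_{ji},\rho_{ij}$. Set $m=\lceil\lambda\rceil$ and $Z=\max(X-m,0)/(Y+m)$. For integers $m\le x\le k$,
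\[
\frac{\Pb(X=x-m)}{\Pb(X=x)}
=\rho^{-m}\prod_{\ell=0}^{m-1}\frac{x-\ell}{k-x+\ell+1}
\ge\rho^{-m}\Big(\frac{x-m}{k-x+m}\Big)^m .
\]
Multiplying by $\Pb(X=x)$ and summing gives $1\ge\Ex(Z/\rho)^m$, that is, $\|Z\|_{L^m}\le\rho$.

Since $X\le(Y+m)Z+m$, on $\A_a$ we have
\[
R_a=\frac XY\le Z+\frac mY(Z+1)\le Z+\frac{2m}{kq}(Z+1).
\]
Now $1+1/\rho=1/p$ and $1/(pq)=2+\rho+1/\rho\le4b$, so Minkowski's inequality yields
\[
\big\|(R_a/\rho)\ind_{\A_a}\big\|_{L^m}\le1+\frac{2m}{kpq}\le e^{\eps m}.
\]
As $\lambda\le m\le\lambda+1$, Jensen's inequality bounds the moment of order $\lambda$ by $e^{\eps m\lambda}\le e^{\eps(\lambda^2+\lambda)}$.
\end{proof}

The next lemma multiplies these bounds along the current.

\begin{lemma}\label{lem:pair}
For all nodes $i\ne j$ we have $E_{\max}\Omega_{ij}\ge1$ and, for every $\lambda>0$,
\[
\Ex\big[T_{ij}^\lambda\,\ind_\A\big]\le\exp\Big(\eps\lambda^2\Omega_{ij}+\eps\lambda\sqrt{E_{\max}\Omega_{ij}}\Big).
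\]
\end{lemma}

\begin{proof}
Define the potential $\phi=L^\dag(\bas_i-\bas_j)$ and the current $u=B^T\phi$. Then $Bu=\bas_i-\bas_j$ and $\|u\|_2^2=\phi^TL\phi=\Omega_{ij}$. Reversing an edge changes neither $L$ nor $B\log R$, so we may orient the edges to make $u\ge0$.

Take an edge with $u_a>0$. Because $Bu=\bas_i-\bas_j$, we can extend it along edges of positive current, forwards unless we are at $j$ and backwards unless we are at $i$. The potential strictly decreases along such edges, so no node repeats, and we end with a simple path from $i$ to $j$. Thus $u$ is supported on $E_{ij}$. A unit of current leaves $i$, so by Cauchy--Schwarz
\[
1\le\|u\|_1\le\sqrt{E_{\max}\Omega_{ij}} .
\]

By Eq.~(\ref{eq:LS}), $\log(\hw_i/\hw_j)=u^T\log R$, while $\log(w_i/w_j)=u^TB^T\log w=u^T\log\rho$. This proves Eq.~(\ref{eq:product}). Independence of the edges and Lemma~\ref{lem:edge} now give
\[
\Ex\big[T_{ij}^\lambda\ind_\A\big]
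\le\prod_{a:\,u_a>0}\Ex\big[(R_a/\rho_a)^{\lambda u_a}\ind_{\A_a}\big]
\le\exp\big(\eps\lambda^2\|u\|_2^2+\eps\lambda\|u\|_1\big).\qedhere
\]
\end{proof}

It remains to pass from the ratios $T_{ij}$ to the sine.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use moments of order $r=t+\eps E_{\max}\ge2$. Fix $i\ne j$ and let $s=\sqrt{\eps r\Omega_{ij}}$. The first hypothesis in Eq.~(\ref{eq:hyp}) gives $r\le2bt$, and the second then gives $s\le1$. Let $M=\max(T_{ij},T_{ji})$. Since $T_{ji}=1/T_{ij}$, Bernoulli's inequality $M^{1/s}\ge1+(M-1)/s$ shows that
\[
|T_{ij}-1|\le M-1\le sM^{1/s}.
\]
For $\lambda=r/s$, the exponent in Lemma~\ref{lem:pair} equals $r+\sqrt{r\eps E_{\max}}\le2r$. Applying the lemma to both $T_{ij}$ and $T_{ji}$, we get $\Ex[|T_{ij}-1|^r\ind_\A]\le2s^re^{2r}$, and hence
\begin{equation}\label{eq:pair}
\big\|(T_{ij}-1)^2\ind_\A\big\|_{L^{r/2}}\le2e^4\eps r\,\Omega_{ij}.
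\end{equation}
This also holds for $i=j$, when both sides vanish.

Choose a node $j$ with $\frac1n\sum_i\Omega_{ij}\le\Oavg$. The numbers $\pi_i=w_i^2/\|w\|_2^2$ sum to $1$ and are at most $b^2/n$. Taking $\beta=w_j/\hw_j$ in Eq.~(\ref{eq:sine}) gives $\sin^2(\hw,w)\le\sum_i\pi_i(T_{ij}-1)^2$. By Minkowski's inequality and Eq.~(\ref{eq:pair}),
\[
\big\|\sin^2(\hw,w)\ind_\A\big\|_{L^{r/2}}
\le2e^4\eps r\sum_i\pi_i\Omega_{ij}
\le2e^4\eps r\min(\Omega_{\max},b^2\Oavg).
\]
The right-hand side of Eq.~(\ref{eq:main}) is $e^2$ times this bound. By Markov's inequality, the probability that $\A$ occurs and Eq.~(\ref{eq:main}) fails is therefore at most $e^{-r}\le\delta/e$.

Finally, multiplying the two hypotheses and using $E_{\max}\Omega_{\max}\ge1$ gives $k\ge32b\log(n/\delta)$. Every winning probability is at least $1/(2b)$, so Eq.~(\ref{eq:chernoff}) yields $\Pb(\A^c)\le n^2e^{-k/(16b)}\le\delta^2$. The total probability of failure is at most $\delta/e+\delta^2<\delta$.
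\end{proof}

\section{Conclusion}

The resistance bound for log-least-squares follows from one inequality for binomial odds and the independence of the edges. The quadratic term of that inequality is paired with $\|u\|_2^2$ and gives the resistance. The linear term is paired with $\|u\|_1$ and gives the lower-order term involving $E_{\max}$.

The factorization relies on the current being deterministic. This is no longer so for the reweighted estimator of \cite{HOS20}, and it would be interesting to find an equally short analysis of that method.

\appendix

\section{Supplementary Information: proof of Theorem \ref{thm:lower}}

Theorem~2 of \cite{HOS19} assumes $k\ge c\sqrt{\lambda_{\max}(L)}\,n\Oavg$. Since $\lambda_{\max}(L)\ge2$, it follows from Theorem~\ref{thm:lower} with $c=1$. We use the Assouad argument of \cite{HOS19}, but place the hypercube in the logarithmic coordinates of \cite{Shah16}, which removes the need for a Taylor expansion of $\log w$.

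Let $v_1,\dots,v_{n-1}$ be orthonormal eigenvectors of $L$ with positive eigenvalues $\mu_1,\dots,\mu_{n-1}$. For $z\in\{-1,1\}^{n-1}$, set
\[
\theta^z=\sum_\ell\frac{z_\ell v_\ell}{\sqrt{k\mu_\ell}},\qquad w^z=\exp(\theta^z).
\]
Every $\theta^z$ has the same norm $D$, where $D^2=\operatorname{tr}(L^\dag)/k=n\Oavg/(2k)\le1$. Its entries therefore lie in $[-1,1]$, and they sum to zero. With $x=\theta^z-\theta^y$, Lagrange's identity and the mean value theorem give
\begin{equation}\label{eq:sep}
\sin^2(w^z,w^y)=\frac{\sum_{i<j}(w^z_iw^y_j-w^z_jw^y_i)^2}{\|w^z\|_2^2\,\|w^y\|_2^2}
\ge\frac{e^{-4}\sum_{i<j}(x_i-x_j)^2}{e^4n^2}=\frac{\|x\|_2^2}{e^8n}.
\end{equation}

Draw $z$ uniformly and generate the comparisons from $w^z$. Given an estimator $\hw$, let $\hat z$ minimize $|\sin(\hw,w^y)|$ over $y$. The absolute sine obeys the triangle inequality, because it is $2^{-1/2}$ times the Frobenius distance between the orthogonal projections onto the two lines. Hence
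\begin{equation}\label{eq:round}
|\sin(w^{\hat z},w^z)|\le2\,|\sin(\hw,w^z)|.
\end{equation}

The second derivative of $\log(1+e^\alpha)$ is at most $1/4$, so two Bernoulli laws with log-odds $\alpha,\alpha'$ have Kullback--Leibler divergence at most $(\alpha-\alpha')^2/8$. If $z$ and $y$ differ in one coordinate, the divergence between the two laws of the data is thus at most $\frac k8\|B^T(\theta^z-\theta^y)\|_2^2=\frac12$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, their total variation distance is at most $1/2$. It follows that $\Pb(\hat z_\ell\ne z_\ell)\ge1/4$ for every $\ell$, and so
\[
\Ex\|\theta^{\hat z}-\theta^z\|_2^2=\sum_\ell\frac4{k\mu_\ell}\,\Pb(\hat z_\ell\ne z_\ell)\ge D^2 .
\]
Since $\|\theta^{\hat z}-\theta^z\|_2\le2D$, this implies $\Ex\|\theta^{\hat z}-\theta^z\|_2\ge D/2$. By Eqs.~(\ref{eq:sep}) and (\ref{eq:round}),
\[
\Ex\,|\sin(\hw,w^z)|\ge\frac{D}{4e^4\sqrt n}\ge\frac1{6e^4}\sqrt{\frac{\Oavg}{k}} .
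\]
The left-hand side is an average over $z$, so the bound holds for at least one $w^z$. \qed

\end{document}
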